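\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDRa}{\mathrm{FDR}_{\mathrm{attack}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{On the Minimax Cost of Attacking Learning-based Novelty Detection: A Square-Root Law in a Gaussian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
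\maketitle

\begin{abstract}
Zhang et al.\ showed that an order-invariant attack on a fixed set of $a$ test samples raises the false discovery rate (FDR) bound of AdaDetect by at most $a\,\E[1/(R\vee1)]$, where $R$ is the number of discoveries. We ask what can be guaranteed against arbitrary attacks. We work in a Gaussian model with $m$ test samples in dimension $d$, where each test sample is shifted, with a fixed probability, by a fixed amount in a common unknown direction. We consider all detectors, conformal or not, that control the FDR at a fixed level below the null proportion and have $\E[1/(R\vee1)]=O(1/m)$. When $a$ and $d$ are at most a small constant times $m$ and at least $m$ null samples are available, the minimax increase in FDR is of order
\[
\frac am+\frac dm\sqrt{\frac am}.
\]
The lower bound comes from an attack that uses the true labels, ignores the detector, and leaves the law of the observed data exactly unchanged. Its square-root term consists of false discoveries among samples that were never altered. AdaDetect with a stabilized score attains the rate. Hence, in this setting, a cost of order $a/m$ is achievable if and only if $d=O(\sqrt{am})$.
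\end{abstract}

\section{Introduction}
Suppose that a user holds a trusted sample of typical events and must decide which members of a large test sample are atypical. Conformal $p$-values solve this \emph{novelty detection} problem with finite-sample control of the false discovery rate (FDR)~\cite{bh,bates}. \emph{AdaDetect}~\cite{marandon}, which builds on~\cite{bonus}, keeps this guarantee while learning its score from the test sample itself. It can therefore find novelties of a kind that was not known in advance.

Zhang, Pournaderi, Clifford, Xiang and Varshney~\cite{zhang} asked what remains of the guarantee when an oracle attacker, who knows the data and the true labels, alters $a$ of the $m$ test samples. For a fixed attack set they obtain~\cite[Theorem~1 and Proposition~3]{zhang}
\begin{equation}\label{eq:source}
\FDRa\le\frac{m_0}{m}\alpha+a\,\E\Big[\frac1{\widetilde R\vee1}\Big],
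\end{equation}
with $m_0-a$ in place of $m_0$ if only nulls are attacked. Here $\alpha$ is the target level, $m_0$ is the number of null test samples, and $\widetilde R$ is the number of discoveries after the attack. In words, each altered sample costs at most one false discovery. The proof requires an \emph{order-invariant} attack, which treats the calibration samples and the unattacked null test samples symmetrically. However, the altered samples are also training data, and nothing obliges an attacker to respect this symmetry. Two questions follow.

\emph{Does \eqref{eq:source} extend to all attacks if the learner is chosen well?} One might expect a sufficiently robust learner to ignore a few altered samples. We show that in a high-dimensional Gaussian model no learner that makes order $m$ discoveries can do so. A detector that learns where the novelties lie must respond to the noise in its test samples. The attacker can write information about the labels of the other samples into that noise without changing the distribution of the data.

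\emph{What is the best guarantee that can replace \eqref{eq:source}?} For the same model we answer this up to constant factors, jointly in $a$, $m$ and the dimension $d$. The rate is
\begin{equation}\label{eq:rate}
\Delta:=\frac am+\frac dm\sqrt{\frac am}.
\end{equation}
When $d$ is proportional to $m$, one altered sample costs order $m^{-1/2}$, whereas the last term of \eqref{eq:source} is of order $m^{-1}$.

\subsection{Contributions and Outline}
All results concern the Gaussian model of Section~\ref{sec:model}, and detectors that control the FDR and make order $m$ discoveries in the sense of \eqref{eq:class}. First, for $d\le m$ and $a\le m/2$, we construct an oracle attack that preserves the law of the data and raises the FDR of every such detector by at least $c\Delta$ (Theorem~\ref{thm:lower}). Second, we deduce that without order invariance \eqref{eq:source} fails once $d\ge C\sqrt{am}$, for every such AdaDetect procedure with untied scores and at least $m-1$ calibration samples (Corollary~\ref{cor:source}). Third, for $a$ and $d$ at most a small constant times $m$, we give an AdaDetect procedure whose FDR changes by at most $C\Delta$ under every attack (Theorem~\ref{thm:upper}).

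\subsection{Related Works}
\noindent{\bf Attacks on error-controlled detection.}
Besides~\cite{zhang}, the closest work is that of Chen, Szechtman and Seri~\cite{chen}. They attack the $p$-values given to the Benjamini--Hochberg (BH) procedure, so no score is retrained. The gain of their INCREASE-c attack has the same linear form as the last term of \eqref{eq:source}~\cite[Theorem~3.2]{chen}. Bashari, Sesia and Romano~\cite{bashari} study contamination of the reference sample. Harm to unaltered samples has been observed for particular algorithms: in clustering~\cite{chhabra}, and experimentally for an adaptive out-of-distribution detector whose calibration set is known to the attacker~\cite{bala}. We know of no earlier result showing that such harm to the FDR is unavoidable for all detectors, or determining its rate.

\noindent{\bf Robust and private estimation.}
Iverson, Kamath, Mouzakis and Smith~\cite{iverson} proved that altering a fraction $\eta$ of $n$ samples can move any rate-optimal Gaussian mean estimator by order $\eta+\sqrt{\eta d/n}$. Their square root is closely related to ours, but movement of an estimator does not imply a larger error rate. Indeed, our attack preserves the law of every estimator, and hence the error of every learned classifier on fresh data. Corruptions correlated with the noise of the clean sample appear in robust mean testing~\cite{canonne}, and perturbations that preserve a Gaussian law appear in~\cite{smirnov}. We borrow three tools. Lemma~\ref{lem:corr} is a fingerprinting identity in the spirit of~\cite{dwork,cai}. The trimming in our detector follows the resilience method of~\cite{scv}. Its analysis uses the reverse-martingale view of the BH procedure~\cite{sts}.

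\section{Background}
Our notation mostly follows~\cite{zhang}. The user observes null samples $Z_1,\dots,Z_n$ and test samples $X_i=Z_{n+i}$ for $i\in[1:m]=\{1,\dots,m\}$. The label $H_i$ is $0$ for a null and $1$ for a novelty, and $\Hc_0=\{i:H_i=0\}$ has size $m_0$. A \emph{detector} is any measurable, possibly randomized rule that maps $(Z_1,\dots,Z_{n+m})$ to a rejection set $\Rc\subseteq[1:m]$. With $R=|\Rc|$, its false discovery proportion is $\mathrm{FDP}=|\Rc\cap\Hc_0|/(R\vee1)$, and $\FDR=\E[\mathrm{FDP}]$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\varphi,\Phi$ for the standard normal density and distribution function.

\subsection{The AdaDetect Scheme~\cite{marandon}}
The last $\ell=n-k$ null samples form the calibration set. Together with the test samples they form the \emph{mixed sample}.

\textbf{Step 1: Learn scores.} Fit a score function that may use all the data but not the order of the mixed sample. Let $O_i$ be the score of $Z_i$.

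\textbf{Step 2: Compute $p$-values.} For $j\in[1:m]$, set $p_j=(1+\sum_{i=k+1}^n\one\{O_i>O_{n+j}\})/(\ell+1)$.

\textbf{Step 3: Apply BH.} Let $R$ be the largest $r\ge0$ such that at least $r$ of the $p_j$ are at most $\alpha r/m$. Reject all $j$ with $p_j\le\alpha R/m$.

Suppose that the null samples are exchangeable given the novelties and that the scores have no ties. Then the null scores in the mixed sample are exchangeable given the other scores, and $\FDR\le\alpha m_0/m$~\cite[Lemma~3.2 and Corollary~3.5]{marandon}.

\subsection{Model, Detectors and Attacks}\label{sec:model}
Fix $\theta>0$, $\pi_1=1-\pi_0\in(0,1)$ and $\alpha\in(0,\pi_0)$.

\begin{assumption}[Gaussian shift in an unknown direction]\label{ass}
The direction $v$ is uniform on the unit sphere of $\mathbb R^d$, where $d\ge2$. The labels are i.i.d.\ Bernoulli$(\pi_1)$ and independent of $v$. Given $v$ and the labels, all samples are independent, with $Z_i\sim\mathcal N(0,I_d)$ for $i\le n$ and $X_i\sim\mathcal N(\theta H_iv,I_d)$.
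\end{assumption}

Given $v$ and the labels, this is a Gaussian mean-shift model of the kind used in the experiments of~\cite{zhang}, and their exchangeability assumption holds. A detector may know every parameter except $v$. For $M\ge1$, let $\Dc_M$ be the class of detectors that satisfy, on clean data,
\begin{equation}\label{eq:class}
\FDR\le\alpha\qquad\text{and}\qquad\E\Big[\frac1{R\vee1}\Big]\le\frac Mm.
\end{equation}
Expectations include the average over $v$ unless stated otherwise. The second condition asks for order $m$ discoveries, and it involves the same quantity as \eqref{eq:source}.

An \emph{attack of size $a$} replaces at most $a$ test samples. It may use all samples, the labels, $v$ and the description of the detector, but not the detector's internal random choices. As in~\cite{zhang}, altered samples keep their labels. We write $\FDRa$ for the resulting FDR. An attack is \emph{invisible} if, for every $v$, the attacked sequence of $n+m$ samples has the same law as the clean one. No test can detect such an attack better than chance, even with knowledge of $v$.

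\section{Invisible Attack and Stabilized Detector}

\subsection{Oracle Setting: Invisible Attack Scheme}\label{sec:attack}
Write $X=(X_1,\dots,X_m)$ and decompose
\[
X_i=t_iv+Y_i,\qquad t_i=\ip{X_i}{v}.
\]
Given $v$, the $Y_i$ are independent standard Gaussian vectors in $v^\perp$, independent of all the pairs $(t_j,H_j)$. Each $t_i$ has density $f(t)=\pi_0\varphi(t)+\pi_1\varphi(t-\theta)$. Given $(v,X)$, the labels are independent and $H_i$ is Bernoulli$(q_i)$, where
\[
q_i=q(t_i),\qquad q(t)=\pi_1\varphi(t-\theta)/f(t).
\]

The attack has three parameters, chosen in the analysis: a smooth compactly supported function $w$ on $\mathbb R$, a weight function $\lambda:\mathbb R\times\{0,1\}\to[0,1]$, and a strength $\epsilon\in(0,1]$. Fix $\kappa>0$ with $\kappa|w|\le\min\{q,1-q\}$, and write $w_i=w(t_i)$. The attacker has the following information.

{\bf Data:} The test samples, their labels and $v$ (see Remark~\ref{rem:v}). The training and calibration samples are not needed.

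{\bf Algorithm:} Nothing beyond the constants $\alpha$ and $M$.

\textbf{Step 1: Select the attack set.} Draw $\Ac\subseteq[1:m]$ of size $a$ uniformly, independently of everything else. For $j\in\Ac$ put $\lambda_j=\lambda(t_j,H_j)$, and let
\[
\sigma^2=\sum_{j\in\Ac}\lambda_j^2\le a,\qquad W=\frac1\sigma\sum_{j\in\Ac}\lambda_jY_j.
\]
If $\sigma=0$, let $W$ be an independent standard Gaussian vector in $v^\perp$ and read $\lambda_j/\sigma$ as $0$.

\textbf{Step 2: Encode the other labels as noise.} Independently for $i\notin\Ac$, draw $\xi_i$ from the density
\[
\varphi(x)\Big(1+\frac{\kappa w_i\sin x}{1-q_i}\Big)\ \text{ if }H_i=0,\qquad
\varphi(x)\Big(1-\frac{\kappa w_i\sin x}{q_i}\Big)\ \text{ if }H_i=1.
\]
Thus $\xi_i$ is correlated with $H_i$, yet it is standard normal to anyone who does not know $H_i$.

\textbf{Step 3: Write the noise into the attacked samples.} Let $\mathbf Y$ be the matrix with rows $Y_i^\top$, $i\notin\Ac$, and set
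\[
B=\frac{\epsilon\sigma}{3\sqrt{am}}\,\mathbf Y\,\one\{\|\mathbf Y\|\le3\sqrt m\}.
\]
Then $\|B\|\le1$ and $Bv=0$. Denote the rows of $B$ by $b_i^\top$. For $j\in\Ac$, replace $X_j$ by
\begin{equation}\label{eq:attack}
\widetilde X_j=X_j+\frac{\lambda_j}{\sigma}(\widetilde W-W),\qquad\text{where}\quad\widetilde W=B^\top\xi+(I-B^\top B)^{1/2}W.
\end{equation}

The attack changes no $t_i$. It therefore leaves the true likelihood ratio of every sample unchanged, and acts only through what the detector learns.

\subsection{Analysis}
Our main theorem bounds the loss in FDR from below for all detectors at once. It is proved in Appendix~\ref{app:lower}, together with its corollary.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, for every $M\ge1$ there are $c>0$ and $m_*$, depending only on $(\theta,\pi_1,\alpha,M)$, such that the following hold for $m\ge m_*$, $n\ge0$, $2\le d\le m$ and $1\le a\le m/2$.

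(a) There is one invisible attack of size $a$, acting within a set drawn independently of the data, such that every detector in $\Dc_M$ satisfies
\[
\FDRa\ge\FDR+c\Big(\frac am+\frac dm\sqrt{\frac am}\Big).
\]

(b) If $d\ge\gamma m$ for some $\gamma>0$, the same holds for an attack that alters only null samples, with $c$ and $m_*$ also depending on $\gamma$.
\end{theorem}

The theorem covers sample splitting, robust or private training, data sanitization and any other defense that keeps the detector in $\Dc_M$. Additional trusted null samples do not help, since $n$ is arbitrary.

\begin{corollary}\label{cor:source}
In the setting of Theorem~\ref{thm:lower}, consider AdaDetect at level $\alpha$ with $\ell\ge m-1$ and any learner for which, on clean data, the scores have no ties and $\E[1/(R\vee1)]\le M/m$. Under the attack of part (a) or (b),
\[
\FDRa-\Big(\pi_0\alpha+a\,\E\Big[\frac1{\widetilde R\vee1}\Big]\Big)\ge\frac am\Big(\frac{c\,d}{\sqrt{am}}-2M\Big).
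\]
\end{corollary}

The subtracted quantity is the right side of \eqref{eq:source}, averaged over $v$, the labels and $\Ac$. Hence, if $d>(2M/c)\sqrt{am}$, then \eqref{eq:source} fails for some fixed direction, labeling and attack set. In part (b) the attack set is a fixed set of nulls, as in~\cite[Theorem~1]{zhang}. This does not contradict that theorem. It shows that its order-invariance hypothesis cannot be removed for any of these learners.

\begin{remark}\label{rem:v}
The attacker can do without $v$ by using a draw $v'$ from its posterior given the test samples and labels. Since $(X,H,v')$ and $(X,H,v)$ have the same law, the bounds above are unchanged, while invisibility then holds after averaging over $v$. This attacker uses only part of the data available to the oracle of~\cite{zhang}.
\end{remark}

The proof rests on two lemmas. Fix a detector in $\Dc_M$ and let
\[
\psi_i=\psi_i(X)=\E\Big[\frac{\one\{i\in\Rc\}}{R\vee1}\,\Big|\,X\Big].
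\]
This averages over $Z_1,\dots,Z_n$ and the detector's randomness, which are independent of $(v,X,H)$ and of our attacks. Therefore
\begin{equation}\label{eq:linear}
\FDR=\sum_i\E[(1-q_i)\psi_i(X)],\qquad\FDRa=\sum_i\E[(1-H_i)\psi_i(\widetilde X)].
\end{equation}
By Jensen's inequality, $\sum_i\E[\psi_i^2]\le M/m$. The Cauchy--Schwarz inequality then gives, for any random variables $G_1,\dots,G_m$,
\begin{equation}\label{eq:cs}
\Big|\sum_i\E[\psi_iG_i]\Big|\le\sqrt M\,\max_i\big(\E[G_i^2]\big)^{1/2}.
\end{equation}
Put $\delta=(\pi_0-\alpha)/2$ and assume $m\ge M/\delta$. Since $\Pb(R=0)\le M/m$,
\begin{equation}\label{eq:adv}
\sum_i\E[\psi_i(q_i-\pi_1)]=\pi_0\Pb(R>0)-\FDR\ge\delta.
\end{equation}

The first lemma says that the decision on sample $i$ must respond to the noise in the other samples.

\begin{lemma}\label{lem:corr}
There are a smooth compactly supported $w$ and a number $d_0$, depending only on $(\theta,\pi_1,\alpha,M)$, such that for $d\ge d_0$, $m\ge M/\delta$ and every detector in $\Dc_M$,
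\[
\sum_{i\ne j}\E\big[\psi_iw_iq_j\ip{Y_i}{Y_j}\big]\ge\frac{\delta d}{2\theta}.
\]
\end{lemma}

\begin{proof}
The function $q-\pi_1$ has mean zero under $f$. By density, there is a smooth compactly supported $g$ with $\int gf=0$ and $\|g-(q-\pi_1)\|_{L^2(f)}\le\delta/(4\sqrt M)$. By \eqref{eq:cs} and \eqref{eq:adv}, we have $\sum_i\E[\psi_ig(t_i)]\ge3\delta/4$. Define
\[
w(t)=\frac1{f(t)}\int_t^\infty g(x)f(x)\,dx.
\]
This function is smooth and compactly supported. Since $f'/f=-t+\theta q$, it satisfies $tw-w'-\theta qw=g$.

Given $X$, the density of $v$ on the sphere is proportional to $\Lambda(v)=\prod_j(\pi_0+\pi_1e^{\theta t_j-\theta^2/2})$. As a function of $v$, the quantity $t_j$ has spherical gradient $Y_j$ and spherical Laplacian $-(d-1)t_j$. Hence $\nabla\log\Lambda=\theta\sum_jq_jY_j$, and
\[
\operatorname{div}(\Lambda w_iY_i)=\Lambda\Big(\theta w_i\sum_jq_j\ip{Y_i}{Y_j}+w'(t_i)\|Y_i\|^2-(d-1)t_iw_i\Big).
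\]
A divergence integrates to zero on the sphere, so the bracket has conditional mean zero given $X$. Multiply it by $\psi_i(X)$, separate the term $j=i$, and sum over $i$. This gives
\begin{align*}
\theta\sum_{i\ne j}\E\big[\psi_iw_iq_j\ip{Y_i}{Y_j}\big]
={}&(d-1)\sum_i\E[\psi_ig(t_i)]\\
&-\sum_i\E\Big[\psi_i\,(w'+\theta qw)(t_i)\big(\|Y_i\|^2-(d-1)\big)\Big].
\end{align*}
The first term is at least $3\delta(d-1)/4$. By \eqref{eq:cs}, the last sum is at most $\|w'+\theta qw\|_\infty\sqrt{2M(d-1)}$ in absolute value. The claim follows for large $d_0$.
\end{proof}

The second lemma computes the effect of the attack exactly, as an expectation over the \emph{clean} data.

\begin{lemma}\label{lem:exact}
For every fixed $\Ac$, the attack \eqref{eq:attack} is invisible. It leaves the contribution of each $i\in\Ac$ to the FDR unchanged, and
\begin{equation}\label{eq:exact}
\FDRa-\FDR=\frac{\kappa}{\sqrt e}\sum_{i\notin\Ac}\E\Big[\psi_i(X)\,w_i\,e^{\|b_i\|^2/2}\sin\ip{b_i}{W}\Big].
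\end{equation}
\end{lemma}

\begin{proof}
Let $\Gc$ be generated by $v$, all the $t_i$, the labels $(H_j)_{j\in\Ac}$, the vectors $(Y_i)_{i\notin\Ac}$, and the residuals $(Y_j-\lambda_jW/\sigma)_{j\in\Ac}$. Work conditionally on $\Gc$, so that $B$ is fixed. The vector $W$ is standard Gaussian in $v^\perp$, because it is independent of the residuals. The pairs $(H_i,\xi_i)$, $i\notin\Ac$, are independent of each other and of $W$. By Step~2, each $\xi_i$ is standard normal and
\begin{equation}\label{eq:post}
\Pb(H_i=0\mid\Gc,\xi,W)=1-q_i+\kappa w_i\sin\xi_i.
\end{equation}

It follows that $(\xi,\widetilde W)$ is jointly Gaussian, that $\widetilde W$ is standard Gaussian in $v^\perp$, and that $\E[\xi_i\widetilde W\mid\Gc]=b_i$. Moreover, $\widetilde X$ is obtained from $\widetilde W$ by the same $\Gc$-measurable map that produces $X$ from $W$. So $(\widetilde W,\widetilde X)$ and $(W,X)$ have the same law given $\Gc$. This proves invisibility. It also proves the claim for $i\in\Ac$, because those labels are $\Gc$-measurable.

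For $i\notin\Ac$, the law of $\xi_i$ given $(\Gc,\widetilde W)$ is $\mathcal N(\ip{b_i}{\widetilde W},1-\|b_i\|^2)$. By \eqref{eq:post},
\[
\Pb(H_i=0\mid\Gc,\widetilde W)=1-q_i+\kappa w_i\,e^{-(1-\|b_i\|^2)/2}\sin\ip{b_i}{\widetilde W}.
\]
Substitute this into \eqref{eq:linear} and replace $(\widetilde W,\widetilde X)$ by $(W,X)$.
\end{proof}

\subsection{Stabilized AdaDetect Scheme}
We now show that Theorem~\ref{thm:lower} cannot be improved in order. Let $n\ge m$ and $\ell=m-1$, so that the mixed sample has $N=2m-1$ members. Put
\[
\Gamma=\theta a+\sqrt{ad}+2a\sqrt{\log(eN/a)}.
\]
Let $h(t)=\Phi(t-t_*)$, and let $\beta_b=\int h(t)\varphi(t-b\theta)\,dt=\Phi((b\theta-t_*)/\sqrt2)$ for $b\in\{0,1\}$. Since $\beta_1/\beta_0\to\infty$ as $t_*\to\infty$, we can fix $t_*$ so that
\begin{equation}\label{eq:beta}
\beta_0<\alpha\pi_1\beta_1.
\end{equation}

\textbf{Step 1: Estimate the direction.} Call a set of $N-a$ members of the mixed sample \emph{admissible} if each of its subsets of size at most $a$ has a sum of norm at most $\Gamma$. Average the sums of all admissible sets, and normalize the result to a unit vector $u$. If this is undefined, let $u$ be the first coordinate vector.

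\textbf{Step 2: Draw randomized scores.} Independently, \emph{flag} each member $Z_i$ of the mixed sample with probability $h(\ip{Z_i}{u})$. Its score is the indicator of the flag plus an independent Uniform$(0,1)$ variable.

\textbf{Step 3: Test.} Compute the conformal $p$-values and apply BH at level $\alpha$.

Regard the randomness of Step~2 as extra i.i.d.\ coordinates that the user attaches to the samples after receiving them. The scheme is then an instance of AdaDetect, so it keeps the distribution-free guarantee on clean data.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, there are $\gamma_0\in(0,1/2]$, $C$, $M_0$ and $m_*$, depending only on $(\theta,\pi_1,\alpha)$, such that the following holds for $n\ge m\ge m_*$, $2\le d\le\gamma_0m$ and $1\le a\le\gamma_0m$. Stabilized AdaDetect belongs to $\Dc_{M_0}$, and for every fixed $v$ and every attack of size $a$,
\[
|\FDRa-\FDR|\le C\Big(\frac am+\frac dm\sqrt{\frac am}\Big).
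\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The attacker here may choose both the attack set and the new values after seeing all the data. Combining the two theorems gives the minimax rate.

\begin{corollary}\label{cor:minimax}
Fix $M\ge M_0$. For large $m$, uniformly over the range of Theorem~\ref{thm:upper},
\[
\inf_{\text{detectors in }\Dc_M}\ \ \sup_{\text{attacks of size }a}\ (\FDRa-\FDR)\ \asymp\ \frac am+\frac dm\sqrt{\frac am}.
\]
The rate is the same if the supremum is restricted to invisible attacks, or the infimum to AdaDetect procedures.
\end{corollary}

For example, let $d$ be proportional to $m$ within this range, and suppose that the user can tolerate a small increase $\eta$ in FDR. Against order-invariant attacks, \eqref{eq:source} permits order $\eta m$ altered samples. Against arbitrary attacks, the best detector in $\Dc_M$ permits order $\eta^2m$.

\section{Discussion}
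We close with the limits of these results and two directions that they suggest.

{\bf Weaker attackers.} Like the oracle of~\cite{zhang}, our attacker knows the true labels, and exact invisibility uses the fact that the labels are independent. The upper bound covers the query-based surrogate attacker of~\cite{zhang}, provided that the user draws fresh randomness after answering the query. We do not know the minimax rate for attackers without labels.

{\bf Practical defenses.} Stabilized AdaDetect is designed to identify the rate. It uses $\theta$, $\pi_1$ and $a$, it enumerates subsets, and we make no claim that its power is optimal. We have not optimized the constants in either theorem. It remains open whether an efficient procedure that does not know these parameters can attain \eqref{eq:rate}.

\begin{thebibliography}{99}
\bibitem{bh} Y. Benjamini and Y. Hochberg, ``Controlling the false discovery rate: A practical and powerful approach to multiple testing,'' \emph{J. R. Stat. Soc. B}, vol.~57, 1995.
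\bibitem{bates} S. Bates, E. Cand\`es, L. Lei, Y. Romano, and M. Sesia, ``Testing for outliers with conformal $p$-values,'' \emph{Ann. Statist.}, vol.~51, 2023.
\bibitem{marandon} A. Marandon, L. Lei, D. Mary, and E. Roquain, ``Adaptive novelty detection with false discovery rate guarantee,'' \emph{Ann. Statist.}, vol.~52, 2024. Numbering as in arXiv:2208.06685.
\bibitem{bonus} C.-Y. Yang, L. Lei, N. Ho, and W. Fithian, ``BONuS: Multiple multivariate testing with a data-adaptive test statistic,'' arXiv:2106.15743, 2021.
\bibitem{zhang} D. Zhang, M. Pournaderi, H. M. Clifford, Y. Xiang, and P. K. Varshney, ``On the adversarial robustness of learning-based conformal novelty detection,'' arXiv:2510.00463, 2025.
\bibitem{chen} L. L. Chen, R. Szechtman, and M. Seri, ``On the adversarial robustness of Benjamini Hochberg,'' in \emph{NeurIPS}, 2024. arXiv:2501.03402.
\bibitem{bashari} M. Bashari, M. Sesia, and Y. Romano, ``Robust conformal outlier detection under contaminated reference data,'' arXiv:2502.04807, 2025.
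\bibitem{chhabra} A. Chhabra, A. Roy, and P. Mohapatra, ``Suspicion-free adversarial attacks on clustering algorithms,'' arXiv:1911.07015, 2019.
\bibitem{bala} V. B. Balachandran, ``Self-poisoning in adaptive out-of-distribution detection: A counting bound, a calibration pitfall, and a certified label-free switch,'' arXiv:2607.21673, 2026.
\bibitem{iverson} V. Iverson, G. Kamath, A. Mouzakis, and A. Smith, ``Robust statistical estimators with bounded empirical sensitivity,'' arXiv:2605.21860, 2026.
\bibitem{canonne} C. Canonne, S. B. Hopkins, J. Li, A. Liu, and S. Narayanan, ``The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination,'' in \emph{FOCS}, 2023.
\bibitem{smirnov} G. Smirnov, ``Detecting adversarial attacks on random samples,'' arXiv:2408.06166, 2024.
\bibitem{dwork} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{FOCS}, 2015.
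\bibitem{cai} T. T. Cai, Y. Wang, and L. Zhang, ``Score attack: A lower bound technique for optimal differentially private learning,'' arXiv:2303.07152, 2023.
\bibitem{scv} J. Steinhardt, M. Charikar, and G. Valiant, ``Resilience: A criterion for learning in the presence of arbitrary outliers,'' in \emph{ITCS}, 2018.
\bibitem{sts} J. D. Storey, J. E. Taylor, and D. Siegmund, ``Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach,'' \emph{J. R. Stat. Soc. B}, vol.~66, 2004.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\end{thebibliography}

\appendices

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:source}}\label{app:lower}
Both appendices use the following standard bounds~\cite{ds}. For a standard Gaussian vector $G\in\mathbb R^p$, a standard Gaussian $p\times p'$ matrix $\mathbf G$, and $x\ge0$,
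\begin{equation}\label{eq:gauss}
\Pb(\|G\|>\sqrt p+x)\le e^{-x^2/2},\qquad\Pb(\|\mathbf G\|>\sqrt p+\sqrt{p'}+x)\le e^{-x^2/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\Delta_2=(d/m)\sqrt{a/m}$. Take $w$ and $d_0$ from Lemma~\ref{lem:corr}, and put $C_w=\sqrt M\|w\|_\infty$.

\emph{1) The term $a/m$.} Draw $\Ac$ uniformly, and replace each $X_j$, $j\in\Ac$, by an independent draw from $\pi_0\mathcal N(0,I_d)+\pi_1\mathcal N(\theta v,I_d)$. This attack is invisible. In \eqref{eq:linear}, the terms with $i\notin\Ac$ are unchanged, and those with $i\in\Ac$ become $\pi_0\E[\psi_i]$. By \eqref{eq:adv}, the FDR increases by
\begin{equation}\label{eq:resample}
\frac am\sum_i\E[\psi_i(q_i-\pi_1)]\ge\delta\,\frac am.
\end{equation}

In the next three steps we assume $d\ge d_0$ and analyze the attack of Section~\ref{sec:attack}.

\emph{2) Choice of weights.} We choose $\lambda$ so that, for a constant $c_1>0$ and every detector in $\Dc_M$,
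\begin{equation}\label{eq:weights}
\sum_{i\ne j}\E\big[\psi_iw_i\lambda_j\ip{Y_i}{Y_j}\big]\ge c_1d.
\end{equation}
For part (a), take $\lambda_j=H_j$. Then $\E[\lambda_j\mid v,X]=q_j$, and \eqref{eq:weights} is Lemma~\ref{lem:corr}. For part (b), take
\[
\lambda_j=(1-H_j)\min\Big\{1,\frac{q_j}{K(1-q_j)}\Big\},
\]
so that only nulls are altered. Now $\E[\lambda_j\mid v,X]=(q_j-e_K(t_j))/K$, where $e_K=(q-K(1-q))_+$. The variable $\sum_{j\ne i}e_K(t_j)\ip{Y_i}{Y_j}$ has second moment $(m-1)(d-1)\|e_K\|_{L^2(f)}^2$. By \eqref{eq:cs} and $m\le d/\gamma$, the left side of \eqref{eq:weights} is at least
\[
\frac dK\Big(\frac{\delta}{2\theta}-\frac{C_w}{\sqrt\gamma}\|e_K\|_{L^2(f)}\Big).
\]
By dominated convergence, $\|e_K\|_{L^2(f)}\to0$ as $K\to\infty$. A large constant $K$ therefore gives \eqref{eq:weights}.

\emph{3) The linear part of \eqref{eq:exact}.} For $i\notin\Ac$, define
\[
U_i=\frac{\epsilon}{3\sqrt{am}}\sum_{j\in\Ac}\lambda_j\ip{Y_i}{Y_j},\qquad
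r_i(\Ac)=e^{\|b_i\|^2/2}\sin\ip{b_i}{W}-\ip{b_i}{W}.
\]
Set $r_i(\Ac)=0$ for $i\in\Ac$. By the definition of $B$,
\begin{equation}\label{eq:split}
e^{\|b_i\|^2/2}\sin\ip{b_i}{W}=U_i-U_i\one\{\|\mathbf Y\|>3\sqrt m\}+r_i(\Ac).
\end{equation}
For all $i\ne j$, the event $\{i\notin\Ac,\ j\in\Ac\}$ has the same probability $a(m-a)/(m(m-1))\ge a/(2m)$. Hence \eqref{eq:weights} gives
\[
\E\sum_{i\notin\Ac}\psi_iw_iU_i\ge\frac{\epsilon}{3\sqrt{am}}\cdot\frac a{2m}\cdot c_1d=\frac{c_1\epsilon}6\,\Delta_2.
\]
Given $\Ac$, $v$, $Y_i$ and the weights, $U_i$ is a centered Gaussian variable with variance at most $\epsilon^2\|Y_i\|^2/(9m)$. Since $d\le m$, this yields $\E[U_i^4]\le\epsilon^4$. Also $\Pb(\|\mathbf Y\|>3\sqrt m)\le e^{-m/2}$ by \eqref{eq:gauss}. By \eqref{eq:cs} and Cauchy--Schwarz, the second term of \eqref{eq:split} contributes at most $C_w\epsilon e^{-m/8}$ in absolute value.

\emph{4) The remainder.} If $G\sim\mathcal N(0,s^2)$ with $s\le1$, then $\E[\sin^2G]=(1-e^{-2s^2})/2$ and $\E[G\sin G]=s^2e^{-s^2/2}$. Therefore
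\[
\E\big[(e^{s^2/2}\sin G-G)^2\big]=\sinh(s^2)-s^2\le s^6.
\]
Apply this given $\Gc$, with $s=\|b_i\|\le\min\{1,\epsilon\|Y_i\|/(3\sqrt m)\}$. As $\E\|Y_i\|^6\le3d^3$, we obtain $\E[r_i(\Ac)^2]\le\epsilon^6(d/m)^3$ for every fixed $\Ac$.

Remainders of disjoint sets $\Ac,\Ac'$ are orthogonal. To see this, let $i\notin\Ac\cup\Ac'$ and change the sign of $Y_j$ for all $j\in\Ac$. This preserves the joint law and changes the sign of $r_i(\Ac)$. It leaves $r_i(\Ac')$ unchanged, because changing the signs of rows preserves the operator norm. So $\E[r_i(\Ac)r_i(\Ac')]=0$, and this is trivial when $i\in\Ac\cup\Ac'$.

We may generate the uniform set $\Ac$ by cutting a random permutation into $L=\lfloor m/a\rfloor\ge m/(2a)$ disjoint blocks $\Ac_1,\dots,\Ac_L$ of size $a$ and picking one block uniformly. Given the blocks, orthogonality shows that
\[
\E\Big[\Big(\frac1L\sum_{l=1}^Lr_i(\Ac_l)\Big)^2\Big]\le\frac{2a}m\,\epsilon^6\Big(\frac dm\Big)^3\le2\epsilon^6\Delta_2^2.
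\]
By \eqref{eq:cs}, $|\E\sum_i\psi_iw_ir_i(\Ac)|\le\sqrt2\,C_w\epsilon^3\Delta_2$.

\emph{5) Conclusion.} For $d\ge d_0$, Lemma~\ref{lem:exact} and the estimates above give
\[
\FDRa-\FDR\ge\frac{\kappa\epsilon}{\sqrt e}\Big(\frac{c_1}6\Delta_2-\sqrt2\,C_w\epsilon^2\Delta_2-C_we^{-m/8}\Big).
\]
Fix $\epsilon\in(0,1]$ with $\sqrt2\,C_w\epsilon^2\le c_1/12$. Since $\Delta_2\ge m^{-3/2}$, the right side is at least a positive constant times $\Delta_2$ for large $m$. None of our choices depends on the detector.

For part (a), use this attack when $d\ge d_0$ and $\Delta_2\ge a/m$. In the remaining cases $\Delta_2\le\max\{1,d_0\}\,a/m$, so \eqref{eq:resample} suffices. For part (b), we have $d\ge d_0$ for large $m$, and $a/m\le\Delta_2/\gamma$. So the attack on nulls alone suffices.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
The detector belongs to $\Dc_M$. We bound its clean FDR from below by the leave-one-out argument behind~\cite[Theorem~3.4]{marandon}. Condition on $v$ and the labels, and fix $i\in\Hc_0$. Exchange $O_{n+i}$ with the largest of the $\ell+1$ scores $O_{k+1},\dots,O_n,O_{n+i}$. Let $K_i$ be the number of BH rejections after the exchange, or $1$ if there are none.

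The exchange increases no $p$-value, so $K_i\ge R\vee1$. It changes only $p$-values that were at most $p_i$. Thus, if $p_i\le\alpha K_i/m$, the set $\{j:p_j\le\alpha K_i/m\}$ is unaffected by the exchange and has at least $K_i$ elements. In that case $R=K_i$ and $i$ is rejected.

The variable $K_i$ depends on these $\ell+1$ scores only through their unordered set. By exchangeability, $(\ell+1)p_i$ is uniform on $[1:\ell+1]$ and independent of $K_i$. Hence
\[
\E\Big[\frac{\one\{i\in\Rc\}}{R\vee1}\Big]\ge\E\Big[\frac{\one\{p_i\le\alpha K_i/m\}}{K_i}\Big]\ge\frac\alpha m-\frac1{\ell+1}\E\Big[\frac1{R\vee1}\Big].
\]
Summing over $\Hc_0$ and removing the conditioning gives $\FDR\ge\pi_0\alpha-M/m$. By invisibility, $\E[1/(\widetilde R\vee1)]\le M/m$. The corollary now follows from Theorem~\ref{thm:lower}, since $\Delta_2=(a/m)\,d/\sqrt{am}$ and $a\ge1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
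Constants in this appendix depend only on $(\theta,\pi_1,\alpha)$. Let $T_1$, $T_2$ and $T_3$ be the numbers of flagged calibration samples, flagged null test samples and flagged test samples. Put
\[
y=(y_1,y_2,y_3,y_4)=\frac1m(T_1,T_2,T_3,m_0),\qquad y^*=(\beta_0,\ \pi_0\beta_0,\ \pi_0\beta_0+\pi_1\beta_1,\ \pi_0).
\]
By \eqref{eq:beta}, there is $r_0>0$ such that $y_1>0$, $\alpha y_3-y_1\ge r_0$ and $1-y_3\ge r_0$ on the ball $\|y-y^*\|\le r_0$. We first show that these counts determine the expected FDP up to $O(1/m)$.

\begin{lemma}\label{lem:bh}
There is a smooth compactly supported $F:\mathbb R^4\to\mathbb R$ with the following property. Let $m\ge2/r_0$, and condition on any samples, labels and flags for which $\|y-y^*\|\le r_0$. Then $R\ge r_0m$, and the conditional mean of the FDP is $F(y)+O(1/m)$.
\end{lemma}

\begin{proof}
The unflagged samples rank below the flagged ones, in uniformly random order. For $j\in[1:m-T_1]$, let $S(j)$ count the unflagged test samples that have fewer than $j$ unflagged calibration samples above them. Exactly $T_3+S(j)$ of the $p$-values are at most $(T_1+j)/m$. The BH procedure therefore makes $R=T_3+S(\tau)$ rejections, where
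\[
\tau=\max\{j:\ T_1+j\le\alpha(T_3+S(j))\}.
\]
The inequality holds at $j_0=\lfloor\alpha T_3\rfloor-T_1\ge r_0m/2\ge1$, and it fails at $j=m-T_1$. In particular, $\tau$ is well defined and $R\ge T_3\ge r_0m$. Since the inequality holds at $\tau$ and fails at $\tau+1$,
\begin{equation}\label{eq:tau}
\tau=\alpha R-T_1-\zeta\qquad\text{for some }\zeta\in[0,1).
\end{equation}

The increments of $S$ count the test samples in the $m-T_1$ gaps formed by the unflagged calibration samples. They are exchangeable and sum to $m-T_3$. So $S(j)/j$ is a reverse martingale with mean $\rho=(1-y_3)/(1-y_1)$, and $\tau\ge j_0$ is a stopping time for it. The variable $S(j_0)$ is beta-binomial with $m-T_3$ trials and shape parameters that sum to $m-T_1\ge m-T_3$. Its variance is therefore at most $m$. By optional stopping, $Q=S(\tau)/\tau$ is a conditional expectation of $S(j_0)/j_0$, so
\[
\E[Q]=\rho,\qquad\operatorname{Var}(Q)\le m/j_0^2=O(1/m).
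\]

By \eqref{eq:tau} and $T_1+1\le\alpha T_3$, we have $\tau\ge\alpha(R-T_3)$. Thus $Q\in[0,1/\alpha]$ and $y_3-Qy_1\ge r_0/\alpha$. Solving $R-T_3=Q(\alpha R-T_1-\zeta)$ for $1/R$ gives
\[
\frac mR=\frac{1-\alpha Q}{y_3-Qy_1-Q\zeta/m}=\frac{1-\alpha Q}{y_3-Qy_1}+O(1/m).
\]
The last fraction has a bounded second derivative in $Q\in[0,1/\alpha]$. A Taylor expansion at $\rho$ yields $\E[m/R]=(1-\alpha\rho)/(y_3-\rho y_1)+O(1/m)$.

Given $R$, the rejected unflagged test samples form a uniform subset of size $R-T_3$. The null fraction among the unflagged test samples is $\nu=(y_4-y_2)/(1-y_3)$. The mean FDP is thus $\E[(T_2+\nu(R-T_3))/R]=F(y)+O(1/m)$, where
\[
F(y)=\nu+(y_2-\nu y_3)\,\frac{1-\alpha\rho}{y_3-\rho y_1}.
\]
This function is smooth on a neighborhood of the ball, and we extend it using a smooth cutoff.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $v$. List the \emph{clean} mixed sample as $X_1,\dots,X_N$, with the calibration samples last, and write $X_i=t_iv+Y_i$ for all of them. For $u\in\mathbb R^d$, let $\bar y(u)$ be the mean of $y$, given the samples and labels, when each $X_i$ is flagged with probability $h(\ip{X_i}{u})$. Its last coordinate is $m_0/m$. Each other coordinate has the form
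\[
G_I(u)=\frac1m\sum_{i\in I}h(\ip{X_i}{u}),
\]
where $I$ is determined by the labels and $|I|\le m$.

\emph{1) A good event.} Let $\Ec$ be the event that all of the following hold:
\begin{itemize}
\item[(i)] every set of at most $a$ of the $X_i$ has a sum of norm at most $\Gamma$;
\item[(ii)] the matrix with rows $X_i^\top$ has operator norm at most $(4+\theta)\sqrt m$;
\item[(iii)] $\sum_it_i\ge\pi_1\theta m/2$ and $\|\bar y(v)-y^*\|\le r_0/4$;
\item[(iv)] $\|\sum_iY_i\|\le3\sqrt{\gamma_0}\,m$.
\end{itemize}
There are at most $(eN/a)^a$ sets in (i), and by \eqref{eq:gauss} each violates the bound with probability at most $(eN/a)^{-2a}$. So (i) fails with probability at most $(eN/a)^{-a}\le1/N$. By \eqref{eq:gauss}, (ii) and (iv) fail with probabilities at most $e^{-m/2}$ and $e^{-\gamma_0m/2}$. By Chebyshev's inequality, (iii) fails with probability $O(1/m)$. Hence $\Pb(\Ec^c)=O(1/m)$ once $m_*$ is large.

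\emph{2) Stability of the direction.} Let $\hat u$ and $\tilde u$ be the directions computed from the clean and attacked data, and let $\Sigma=\sum_iX_i$. On $\Ec$, every clean set of size $N-a$ is admissible, so $\hat u=\Sigma/\|\Sigma\|$.

Let $\Ac$ be a set of size $a$ containing all altered indices. Its complement is admissible for the attacked data. For any set $J$ that is admissible for the attacked data,
\[
\sum_{i\in J}\widetilde X_i-\Sigma=\sum_{i\in J\cap\Ac}\widetilde X_i-\sum_{i\in J\cap\Ac}X_i-\sum_{i\notin J}X_i.
\]
Each sum on the right has at most $a$ terms, and has norm at most $\Gamma$ by admissibility or by (i). The average of the admissible sums is therefore within $3\Gamma$ of $\Sigma$. For small $\gamma_0$ we have $3\Gamma<\pi_1\theta m/2\le\|\Sigma\|$, so this average is nonzero. Using $\|x/\|x\|-z/\|z\|\|\le2\|x-z\|/\|z\|$, we get on $\Ec$
\begin{equation}\label{eq:dir}
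\|\tilde u-\hat u\|\le\frac{C\Gamma}m,\qquad
\varrho:=\max\{\|\hat u-v\|,\|\tilde u-v\|\}\le\frac Cm\Big(\Big\|\sum_iY_i\Big\|+\Gamma\Big).
\end{equation}

\emph{3) Reduction to the counts.} Condition on the clean data, the labels and the attacked data. The mean of $y$ is $\bar y(\hat u)$ without the attack and $\bar y(\tilde u)+O(a/m)$ with it. By (ii), the gradient and Hessian of each $G_I$ have norms at most $C$ everywhere. By (iii), (iv) and \eqref{eq:dir}, we can fix $\gamma_0$ so small that, on $\Ec$, both means lie within $r_0/2$ of $y^*$.

The flags are conditionally independent, so $y$ has total variance $O(1/m)$. It therefore leaves the ball of Lemma~\ref{lem:bh} with probability $O(1/m)$. On clean data this gives $\Pb(R<r_0m)=O(1/m)$, and hence $\E[1/(R\vee1)]\le M_0/m$. Together with the AdaDetect guarantee, this shows that the detector belongs to $\Dc_{M_0}$.

By Lemma~\ref{lem:bh} and a second-order Taylor expansion of $F$, the conditional mean of the FDP on $\Ec$ equals $F$ at the mean of $y$, up to $O(1/m)$. Since $F$ is Lipschitz and $a\ge1$,
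\begin{equation}\label{eq:reduce}
|\FDRa-\FDR|\le C\,\E\big[\|\bar y(\tilde u)-\bar y(\hat u)\|\,\one_\Ec\big]+C\,\frac am.
\end{equation}

\emph{4) The counts are nearly stationary at $v$.} We have
\[
\nabla G_I(v)=\Big(\frac1m\sum_{i\in I}t_ih'(t_i)\Big)v+D_I,\qquad D_I=\frac1m\sum_{i\in I}h'(t_i)Y_i.
\]
The coefficient of $v$ is bounded. Because the $Y_i$ are independent of the $t_i$ and the labels, $\E\|D_I\|\le C\sqrt{d/m}$. As $\tilde u$ and $\hat u$ are unit vectors,
\[
|\ip{v}{\tilde u-\hat u}|=\tfrac12\big|\|\hat u-v\|^2-\|\tilde u-v\|^2\big|\le\varrho\,\|\tilde u-\hat u\|.
\]
The segment from $\hat u$ to $\tilde u$ lies within distance $\varrho$ of $v$. On $\Ec$, the mean value theorem and the Hessian bound now give
\[
|G_I(\tilde u)-G_I(\hat u)|\le(\|D_I\|+C\varrho)\,\|\tilde u-\hat u\|.
\]
Combining this with \eqref{eq:dir}, \eqref{eq:reduce} and $\E\|\sum_iY_i\|\le\sqrt{2md}$, we obtain
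\[
|\FDRa-\FDR|\le C\Big(\sqrt{\frac dm}+\frac\Gamma m\Big)\frac\Gamma m+C\,\frac am.
\]

Finally, put $x=a/m$ and $z=d/m$. Then $\Gamma/m\le C(\sqrt{xz}+x\sqrt{\log(e/x)})$, so $(\Gamma/m)^2\le Cx$. Moreover,
\[
2x\sqrt{z\log(e/x)}\le z\sqrt x+x^{3/2}\log(e/x)\le z\sqrt x+2x,
\]
so $\sqrt z\,\Gamma/m\le C(z\sqrt x+x)$. Since $x+z\sqrt x=\Delta$, the proof is complete.
\end{proof}

\end{document}
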